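# The cost of removing the averaging step from a self-adaptive method for proximal split feasibility and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity algorithm of Khuangsatung, Jailoka and Suantai combines a self-adaptive split step with an averaged nonexpansive mapping. We show that, under Wittmann's condition on the viscosity weights, it converges strongly even without averaging. We then determine the cost of reducing the averaging. For this we consider the Halpern form with $f=0$, weights $1/(n+1)$, fixed relaxation, a constant averaging parameter $\beta\in[0,1/2]$, and a surjective operator of condition number at most $\kappa$. For split feasibility problems, the smallest fixed point residual among $N$ iterates has worst-case order $N^{-1/2}$ up to an explicit threshold for $\kappa$, and order $(\log(N+1)+\beta N)^{-1/2}$ above it. For the standard relaxation the threshold is $\sqrt2$. Above it, the unaveraged method needs $\exp(\Theta(\epsilon^{-2}))$ iterations in the worst case over all Hilbert spaces. For a class of proximal problems that includes quadratic functions, the threshold is $1$.

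**Keywords** Proximal split feasibility problems · Nonexpansive mappings · Self-adaptive stepsize · Lower bounds

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25

## 1 Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $f$ and $g$ be proper lower semicontinuous convex functions on $H_1$ and $H_2$. The proximal split feasibility problem asks for a point of $\Gamma:=\operatorname{argmin}f\cap A^{-1}(\operatorname{argmin}g)$. Given a nonexpansive mapping $S:H_1\to H_1$ with fixed point set $F(S)$, we look for a point of
$$\Omega:=F(S)\cap\Gamma,$$
which is always assumed nonempty. Indicator functions $f=i_C$ and $g=i_Q$ give the split feasibility problem of Censor and Elfving (1994).

The CQ algorithm of Byrne (2002) solves the latter problem with a stepsize that depends on $\|A\|$. López et al. (2012) replaced it by a self-adaptive stepsize, which Moudafi and Thakur (2014) extended to proximal problems.

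Khuangsatung et al. (2019) studied the scheme
$$\begin{cases}y_n=\operatorname{prox}_{\lambda\mu_nf}\big(\alpha_n\psi(x_n)+(1-\alpha_n)x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\big),\\ x_{n+1}=\beta_ny_n+(1-\beta_n)Sy_n,\end{cases}\tag{1.1}$$
where $\lambda>0$, $\psi$ is a contraction and $\mu_n$ is self-adaptive. Their strong convergence theorem requires $0<\liminf\beta_n\le\limsup\beta_n<1$, and it gives no rate.

For a single nonexpansive mapping, averaging is unnecessary. Wittmann (1992) proved strong convergence of the unaveraged Halpern iteration. Its residual is $O(1/n)$ for suitable weights (Sabach and Shtern 2017; Lieder 2021), and this order is optimal (Park and Ryu 2022). Recent quantitative work treats inexact iterations (Dumitru and Leuştean 2026) and general Lipschitz mappings (Bravo et al. 2026). These results suggest that the averaging in (1.1) might be dropped at no cost. However, the self-adaptive step is in general only strongly quasi-nonexpansive (see Cegielski et al. 2020), so they do not decide the question.

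We show that strong convergence survives, but that the cost can be exponential. Take $f=0$, $g=i_Q$, a constant $\psi$, $\alpha_n=1/(n+1)$, $\beta_n=\beta\in[0,1/2]$ and a relaxation parameter $\sigma\in(0,2)$, as in Algorithm 3.3 below. Put
$$\kappa_\sigma:=\begin{cases}\sqrt{2-\sigma}+\sqrt{1-\sigma},&0<\sigma\le2/3,\\ \sqrt{2/\sigma},&2/3\le\sigma<2.\end{cases}\tag{1.2}$$
Over surjective operators of condition number at most $\kappa$, the normalized worst case of $\min_{n\le N}\|y_n-Sy_n\|$ has exact order
$$\frac1{\sqrt N}\quad\text{if }\kappa\le\kappa_\sigma,\qquad\qquad\frac1{\sqrt{\log(N+1)+\beta N}}\quad\text{if }\kappa_\sigma<\kappa<\infty,$$
uniformly in $\beta$. A constant stepsize gives $O(N^{-1/2})$ for every $A$, so the slowdown is caused by self-adaptivity. To our knowledge, neither bound in the second regime was known.

Section 3 contains the convergence theorem and the upper and lower bounds. Sections 4 and 5 find the thresholds for split feasibility problems and for proximal problems. Section 6 gives two examples. The second shows that, for $\beta=0$, no rate holds uniformly in $\kappa$.

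## 2 Preliminaries

The following facts can be found in Bauschke and Combettes (2017). Both $\operatorname{prox}_{\lambda g}$ and $I-\operatorname{prox}_{\lambda g}$ are firmly nonexpansive. The envelope
$$G(y):=\min_w\Big\{\lambda\big(g(w)-\min g\big)+\tfrac12\|y-w\|^2\Big\}$$
is convex and continuously differentiable, vanishes exactly on $\operatorname{argmin}g$, and satisfies $\nabla G=I-\operatorname{prox}_{\lambda g}$. In particular, $\|\nabla G\|^2\le2G$.

Write $v(x):=\nabla G(Ax)$. Firm nonexpansiveness gives
$$\langle A^*v(x),x-x^*\rangle\ge\|v(x)\|^2,\qquad x^*\in\Gamma.\tag{2.1}$$
Thus $A^*v(x)=0$ implies $v(x)=0$. For $\sigma\in(0,2)$, define
$$Tx:=x-\mu(x)A^*v(x),\qquad\mu(x):=\sigma\frac{\|v(x)\|^2}{\|A^*v(x)\|^2},\tag{2.2}$$
with $\mu(x):=\sigma/\|A\|^2$ when $v(x)=0$. Since $\|x-Tx\|^2=\sigma\mu(x)\|v(x)\|^2$, (2.1) yields
$$\|Tx-x^*\|^2\le\|x-x^*\|^2-\frac{2-\sigma}{\sigma}\|x-Tx\|^2,\qquad x^*\in\Gamma.\tag{2.3}$$

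The condition number of $A$ is $\kappa(A):=\|A\|/\inf_{\|v\|=1}\|A^*v\|$. It is finite exactly when $A$ is surjective. The ratio of any two values of $\mu$ is at most $\kappa(A)^2$.

**Definition 2.1** Let $\mathcal I$ be the class of indicator functions of nonempty closed convex sets. Let $\mathcal G$ be the class of proper lower semicontinuous convex functions $g$ that attain their minimum and for which $\sqrt{g-\min g}$ is convex.

The class $\mathcal G$ contains $\mathcal I$ and all continuous nonnegative quadratic forms.

**Lemma 2.2** *Let $g\in\mathcal G$ and $\kappa(A)\le\kappa<\infty$. Put $a(x):=\sqrt{2\mu(x)G(Ax)}$. Then $\|x-Tx\|^2\le\sigma a(x)^2$, and*
$$\|Tx-Tx'\|^2\le\|x-x'\|^2-(2-\sigma)\big(a(x)^2+a(x')^2\big)+8\kappa\,a(x)a(x').$$

**Proof** The first assertion follows from $\|\nabla G\|^2\le2G$.

The Euclidean norm of the pair $\big(\sqrt{2\lambda(g(w)-\min g)},\|y-w\|\big)$ is jointly convex in $(y,w)$. Its infimum over $w$ is $\varphi(y):=\sqrt{2G(y)}$, so $\varphi$ is convex. Hence $\langle\nabla G(y),y-y'\rangle\ge\varphi(y)(\varphi(y)-\varphi(y'))$. With $a=a(x)$ and $a'=a(x')$, this gives
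$$\langle x-Tx,x-x'\rangle\ge a^2-\kappa aa'.$$
Using also the inequality with $x$ and $x'$ exchanged, we obtain
$$\|Tx-Tx'\|^2\le\|x-x'\|^2-2(a^2+a'^2)+4\kappa aa'+\sigma(a+a')^2.$$
Finally, $4\kappa+2\sigma\le8\kappa$. ∎

**Lemma 2.3** (Xu 2003) *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\sum|\delta_n|<\infty$. Then $s_n\to0$.*

## 3 Main results

We begin with the general algorithm, in which we allow $\beta_n=0$.

**Algorithm 3.1** (Khuangsatung et al. 2019) Let $\psi$ be a contraction of $H_1$ with constant $\delta\in[0,1)$. Choose $x_1\in H_1$, $\alpha_n\in(0,1)$ and $\beta_n\in[0,1]$. Put $v_n:=v(x_n)$ and $p_n:=(I-\operatorname{prox}_{\lambda f})x_n$, and iterate (1.1) with
$$\mu_n:=\frac{\rho_n}{2}\,\frac{\|v_n\|^2+\|p_n\|^2}{\|A^*v_n\|^2+\|p_n\|^2}.$$
The denominator vanishes only if $x_n\in\Gamma$. In that case we continue with $\mu_n:=1$.

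**Theorem 3.2** *Assume the following conditions:*

*(C1) $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;*

*(C2) $\limsup\beta_n<1$;*

*(C3) for some $\varepsilon>0$, whenever $x_n\notin\Gamma$,*
$$\varepsilon\le\rho_n\le\frac{4(1-\alpha_n)\|v_n\|^2}{\|v_n\|^2+\|p_n\|^2}-\varepsilon.$$

*Then the sequence generated by Algorithm 3.1 converges strongly to the point $x^*=P_\Omega\psi(x^*)$.*

Compared with the theorem of Khuangsatung et al., the lower bound on $\beta_n$ is replaced by Wittmann's summability condition. When $\beta_n=0$, some additional condition on $\alpha_n$ is necessary (Suzuki 2009). The proof applies the mean ergodic argument of Baillon (1975) to blocks of iterates.

**Proof** Put
$$e_n:=\frac{\mu_nA^*v_n}{1-\alpha_n},\qquad a_n^2:=\frac{\mu_n\|v_n\|^2}{1-\alpha_n},\qquad w_n:=\alpha_n\psi(x_n)+(1-\alpha_n)(x_n-e_n).$$
By (C3), we have $\inf\mu_n>0$, $\|p_n\|^2\le(2/\varepsilon)\|v_n\|^2$ and $\|e_n\|^2\le(2-\varepsilon/2)a_n^2$. With $s_n:=\|x_n-x^*\|^2$, (2.1) gives
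$$\|x_n-e_n-x^*\|^2\le s_n-\tfrac\varepsilon2a_n^2.$$
Let $c:=1-\delta$ and $z:=\psi(x^*)-x^*$. Then
$$\|x_{n+1}-x^*\|\le\|y_n-x^*\|\le\|w_n-x^*\|\le(1-c\alpha_n)\|x_n-x^*\|+\alpha_n\|z\|,$$
so these sequences are bounded. Define $t_n:=\langle z,w_n-x^*\rangle$ and
$$D_n:=\tfrac\varepsilon2(1-\alpha_n)a_n^2+\|w_n-y_n\|^2+\beta_n(1-\beta_n)\|y_n-Sy_n\|^2.$$
We have $\|w_n-x^*\|^2\le\|w_n-x^*-\alpha_nz\|^2+2\alpha_nt_n$. Convexity of $\|\cdot\|^2$ and firm nonexpansiveness of the proximal mapping therefore give
$$s_{n+1}\le(1-c\alpha_n)s_n+2\alpha_nt_n-D_n.\tag{3.1}$$

Fix $\eta>0$. We claim that there is an integer $L$ such that, for all $n\ge L$,
$$\sum_{i=n}^{n+L-1}D_i\le\frac1L\quad\Longrightarrow\quad\frac1L\sum_{i=n}^{n+L-1}t_i\le\eta.\tag{3.2}$$
Otherwise, choose a violating block for each $L$. As $L\to\infty$, the vectors $v_i$, $p_i$, $w_i-x_i$, $y_i-x_i$ and $\beta_i(y_i-Sy_i)$ tend to zero uniformly on these blocks; the last assertion uses (C2). Hence so does $x_{i+1}-Sx_i$. Along a subsequence, the means of $x_i$ over the blocks converge weakly to some $\bar x$, and $\langle z,\bar x-x^*\rangle\ge\eta$.

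Since $G(Ax_i)\le\langle v_i,A(x_i-x^*)\rangle\to0$, convexity and weak lower semicontinuity give $G(A\bar x)=0$. The same argument applies to the envelope of $f$, so $\bar x\in\Gamma$. Moreover, $\|x_{i+1}-S\bar x\|^2\le\|x_i-\bar x\|^2+o(1)$, that is,
$$\|x_{i+1}-S\bar x\|^2-\|x_i-S\bar x\|^2\le2\langle x_i-S\bar x,S\bar x-\bar x\rangle+\|S\bar x-\bar x\|^2+o(1).$$
Averaging over the blocks and passing to the limit gives $0\le-\|S\bar x-\bar x\|^2$. Thus $\bar x\in\Omega$, and $\langle z,\bar x-x^*\rangle\le0$ by the definition of $x^*$. This contradiction proves (3.2).

Now let sums over $i$ run from $n$ to $n+L-1$. Put $\Lambda_n:=\sum_i\alpha_i$, $V_n:=\sum_i|\alpha_{i+1}-\alpha_i|$ and $M:=\sup_k|t_k|$. Iterating (3.1) gives
$$s_{n+L}\le e^{-c\Lambda_n}s_n+\sum_i\pi_i(2\alpha_it_i-D_i)$$
with weights $\pi_i\in[1-\Lambda_n,1]$. Since $|\pi_i\alpha_i-\Lambda_n/L|\le\Lambda_n\alpha_i+V_n$ and $\Lambda_n\to0$, for large $n$ the last sum is at most
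$$\Big[\frac{2\Lambda_n}{L}\sum_it_i-\frac12\sum_iD_i\Big]+2M(\Lambda_n^2+LV_n).$$
If the premise of (3.2) holds, the bracket is at most $2\eta\Lambda_n$. If it fails, the bracket is at most $2M\Lambda_n-1/(2L)$, which is negative for large $n$. Therefore, for large $n$,
$$s_{n+L}\le(1-c\Lambda_n/2)s_n+3\eta\Lambda_n+2MLV_n.$$
Apply Lemma 2.3 to $\max\{s_n-6\eta/c,0\}$ along each residue class modulo $L$. We obtain $\limsup s_n\le6\eta/c$, and $\eta$ was arbitrary. ∎

For the rest of the paper, we take $f=0$, $\psi\equiv u$, $\alpha_n=1/(n+1)$, $\rho_n=2\sigma n/(n+1)$ and $\beta_n=\beta$. These choices satisfy (C1)–(C3). For $\sigma=1$ and $\beta=1/2$, they give the control sequences used in Example 6.1 of Khuangsatung et al. (2019).

**Algorithm 3.3** Given $u,x_1\in H_1$, $\sigma\in(0,2)$ and $\beta\in[0,1/2]$, compute
$$y_n=\frac{u+nTx_n}{n+1},\qquad x_{n+1}=\beta y_n+(1-\beta)Sy_n.$$

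The limit is $x^*=P_\Omega u$. We write
$$R:=\max\{\|x_1-x^*\|,\|u-x^*\|\},\qquad r_n:=\|y_n-Sy_n\|,\qquad E_n:=\|x_{n+1}-x_n\|.$$
By (2.3), the points $x_n$, $Tx_n$ and $y_n$ lie within distance $R$ of $x^*$. With $\theta:=\beta(1-\beta)$, we have
$$(n+1)\|x_{n+1}-x^*\|^2\le R^2+n\|Tx_n-x^*\|^2-n\theta r_n^2,\tag{3.3}$$
$$r_n\le2\|x_{n+1}-y_n\|\le2\big(E_n+2R/n+\|x_n-Tx_n\|\big).\tag{3.4}$$

We also need to compare iterates at different times. Put
$$\Delta_{n,m}:=nm\|x_n-x_m\|^2,\qquad q_n:=\frac n{n+1}\|Tx_n-u\|^2\in[0,4R^2].$$
Expanding $y_n-u=\frac n{n+1}(Tx_n-u)$ gives the identity
$$(n+1)(m+1)\|y_n-y_m\|^2=nm\|Tx_n-Tx_m\|^2+(m-n)(q_m-q_n).$$
Since $\|x_{n+1}-x_{m+1}\|^2\le\|y_n-y_m\|^2-\theta(r_n-r_m)^2$, it follows that
$$\Delta_{n+1,m+1}\le nm\big(\|Tx_n-Tx_m\|^2-\theta(r_n-r_m)^2\big)+(m-n)(q_m-q_n).\tag{3.5}$$

The next result is a form of the known estimate for Halpern's iteration (Sabach and Shtern 2017; Lieder 2021).

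**Proposition 3.4** *If $T$ is nonexpansive, then $E_n\le4R/n$ and $r_n\le CR/\sqrt n$, where $C$ depends only on $\sigma$. These bounds also hold for all $A$ and $g$ if $\mu(x)$ is replaced by the constant $\sigma/\|A\|^2$.*

**Proof** Summing (3.5) with $m=n+1$ gives $n(n+1)E_n^2\le2E_1^2+q_n\le12R^2$. By (2.3) and (3.3),
$$n\frac{2-\sigma}{\sigma}\|x_n-Tx_n\|^2\le R^2+2nRE_n\le9R^2.$$
Now use (3.4). With the constant stepsize, firm nonexpansiveness of $\nabla G$ shows that $T$ is nonexpansive and satisfies (2.3), so the same proof applies. ∎

When $T$ is not nonexpansive, we use (3.5) for many lags $m-n$ at once.

**Theorem 3.5** *Let $g\in\mathcal G$ and $\kappa(A)\le\kappa<\infty$. Then Algorithm 3.3 satisfies*
$$\sum_{n=1}^\infty\Big(\frac1n+\beta\Big)r_n^2\le CR^2,\tag{3.6}$$
*where $C$ depends only on $\sigma$ and $\kappa$.*

**Proof** Define $d_n\ge0$ by $d_n^2:=(2-\sigma)a(x_n)^2+\theta r_n^2$, and put $K:=4\kappa/(2-\sigma)>2$. Insert Lemma 2.2 with $x'=x^*$ into (3.3) and sum. This gives
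$$\sum_{n\le N}nd_n^2\le(N+1)R^2.\tag{3.7}$$
Lemma 2.2, (3.5) and the Cauchy–Schwarz inequality in $\mathbb R^2$ give
$$\Delta_{n+1,m+1}\le\Delta_{n,m}+(m-n)(q_m-q_n)-nm\big(d_n^2+d_m^2-2Kd_nd_m\big).\tag{3.8}$$

*Step 1: the series $\sum d_n^2$ converges.* Let $\Lambda:=\lceil8K^2\rceil$ and fix an integer $M\ge\Lambda$. For $\Lambda\le k\le M$, sum (3.8) with $m=n+k$ over $1\le n\le k/\Lambda$. Since $2Kd_nd_m\le\frac12d_n^2+2K^2d_m^2$, we get
$$\sum_{n\le k/\Lambda}n(n+k)\big(\tfrac12d_n^2-2K^2d_{n+k}^2\big)\le4(k+1)R^2+k\sum_{n\le k/\Lambda}(q_{n+k}-q_n).\tag{3.9}$$
Multiply (3.9) by $w_k/k$, where $w_k:=\frac1k-\frac1{k+1}$, and sum over $k$. Only indices $i\le2M$ occur.

Let $\pi_i$ be the sum of $w_k$ over the pairs $(n,k)$ with $n=i$, and let $\pi_i'$ be the sum over the pairs with $n+k=i$. The first sum runs over $\Lambda i\le k\le M$. In the second, $\Lambda i/(\Lambda+1)\le k\le i-1$. Both sums telescope, so
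$$\pi_i\ge\frac1{\Lambda i}-\frac1{M+1},\qquad\pi_i'\le\frac1{\Lambda i}.$$
These bounds also hold when the sums are empty. The resulting right-hand side is therefore at most
$$4R^2\sum_{k\ge\Lambda}k^{-2}+\sum_{i\le2M}(\pi_i'-\pi_i)q_i\le R^2+8R^2.$$
On the left-hand side we use $n\le n(n+k)/k\le(n+k)/\Lambda$. That side is at least
$$\sum_{i\le2M}\Big(\frac{i\pi_i}2-\frac{2K^2i\pi_i'}{\Lambda}\Big)d_i^2\ge\sum_{i\le2M}\Big(\frac1{4\Lambda}-\frac i{2(M+1)}\Big)d_i^2\ge\frac1{4\Lambda}\sum_{i\le2M}d_i^2-R^2,$$
by (3.7). Letting $M\to\infty$, we obtain
$$\sum_{n=1}^\infty d_n^2\le40\Lambda R^2.\tag{3.10}$$

*Step 2: the residual.* Summing (3.8) with $m=n+1$ gives
$$N(N+1)E_N^2\le12R^2+2K\sum_{n\le N}n^2d_n^2.$$
Since $\sum_{N\ge n}\frac1{N^2(N+1)}\le n^{-2}$, it follows that
$$\sum_N\frac{E_N^2}N\le12R^2+2K\sum_nd_n^2.$$
We also have $\|x_n-Tx_n\|^2\le\frac\sigma{2-\sigma}d_n^2$ and $\beta r_n^2\le2d_n^2$. Together with (3.4) and (3.10), these estimates prove (3.6). ∎

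We now show that (3.6) cannot be improved. Shift operators are a familiar source of slow fixed point iterations (Cominetti et al. 2014; Park and Ryu 2022). Here we couple two shifts through a pair of points whose distance $T$ increases. The expansion converts a slowly varying sequence, carried by the first shift, into an alternating sequence stored by the second.

**Theorem 3.6** *Let $A_0$ be an invertible $2\times2$ matrix, and let $g$ be either $i_{\{0\}}$ or a positive definite quadratic form on $\mathbb R^2$. Suppose that the associated mapping $T_0$ in (2.2) is not nonexpansive. Put*
$$H_1:=\mathbb R^2\oplus\ell^2\oplus\ell^2,\qquad A(k,w,z):=A_0k,$$
*so that $\kappa(A)=\kappa(A_0)$. Then there are a nonexpansive mapping $S$ with $\Omega=\{0\}$ and constants $\beta_0,C>0$ with the following property.*

*For every $\beta\in[0,\beta_0]$ and every nonincreasing sequence $\omega_n\ge0$ with $0<\sum(\frac1n+\beta)\omega_n^2<\infty$, there are $u,x_1\in H_1$ for which Algorithm 3.3 satisfies*
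$$R^2\le C\sum_{n=1}^\infty\Big(\frac1n+\beta\Big)\omega_n^2\qquad\text{and}\qquad\min\{r_n,E_n\}\ge\omega_n\quad\text{for all }n\ge1.$$

**Proof** The mapping $T_0$ is continuous and positively homogeneous, and $\|T_0k\|\le\|k\|$. Moreover, $T(k,w,z)=(T_0k,w,z)$. We index $\ell^2$ from $0$, and write $U$ for the right shift and $e_0$ for the first unit vector.

*Step 1: the mapping $S$.* By homogeneity, there are points $j^\pm=\bar j\pm\hat j$ with
$$T_0j^\pm=\bar k\pm\hat k,\qquad\|\hat j\|<\|\hat k\|=1.$$
Choose $\gamma>0$ and $L>1$ such that $\vartheta:=L(\|\hat j\|^2+\gamma^2)^{1/2}<1$. For $k\in\mathbb R^2$ and $b\in\mathbb R$, let $t(k,b)$ be the projection of $L\langle k-b\bar k,\hat k\rangle$ onto $[-|b|,|b|]$. The mapping
$$\Psi(k,b):=\big(b\bar j-t(k,b)\hat j,\ \gamma t(k,b)\big)$$
satisfies $\|\Psi(k,b)-\Psi(k',b')\|\le\vartheta\|k-k'\|+C_1|b-b'|$ for some $C_1>0$. Put $M:=C_1/\sqrt{1-\vartheta^2}$. By the Cauchy–Schwarz inequality, $(k,w_0)\mapsto\Psi(k,w_0/M)$ is nonexpansive. Hence so is
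$$S(k,w,z):=\big(b\bar j-t(k,b)\hat j,\ U^*w,\ Uz+\gamma t(k,b)e_0\big),\qquad b:=w_0/M.$$
This mapping is positively homogeneous. At a fixed point, $w=U^*w$ forces $w=0$, and then $k=0$ and $z=0$. Thus $\Omega=\{0\}$.

Since $L>1$, there is $\tau>0$ such that
$$\|j-j^\pm\|\le\tau\quad\Longrightarrow\quad\pm L\langle T_0j-\bar k,\hat k\rangle\ge1.\tag{3.11}$$
Put $m:=\max\{\|j^+\|,\|j^-\|\}+\tau$ and $\beta_0:=\tau/(4m)\le1/4$.

*Step 2: the data.* Define a nonincreasing sequence $c\in\ell^2$ by
$$c_n:=\frac{50}\gamma\Big(\frac1n+\beta\Big)^{1/2}\omega_n\quad(n\ge1),\qquad c_0:=c_1/\beta_0.$$
Take $u:=(0,Mc,0)$ and $x_1:=(c_0j^-,0,0)$. The bound on $R$ follows at once.

By homogeneity, $X_n:=nx_n$ and $Y_n:=(n+1)y_n$ satisfy
$$Y_n=u+TX_n,\qquad X_{n+1}=\beta Y_n+(1-\beta)SY_n.$$
Let $J_n$ and $Z_n$ be the first and third components of $X_n$. Then
$$Y_n=(T_0J_n,MW_n,Z_n),\qquad W_n=\sum_{i=0}^{n-1}\big(\beta I+(1-\beta)U^*\big)^ic.$$
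Let $B_n:=\langle W_n,e_0\rangle$. We have $B_1=c_0$ and
$$B_{n+1}-B_n=\sum_{i=0}^n\binom ni(1-\beta)^i\beta^{n-i}c_i\in[c_n,\ \beta c_0+c_1].$$
Consequently,
$$B_n\ge nc_n,\qquad0\le B_{n+1}-B_n\le2\beta_0B_n.\tag{3.12}$$

*Step 3: the orbit oscillates.* Put $j_n:=\bar j+(-1)^n\hat j$. We prove by induction that
$$\|J_n-B_nj_n\|\le\tau B_n,\qquad t(T_0J_n,B_n)=(-1)^nB_n.\tag{3.13}$$
The first assertion holds for $n=1$, and it implies the second by (3.11). The second gives $J_{n+1}=\beta T_0J_n+(1-\beta)B_nj_{n+1}$. Therefore, by (3.12),
$$\|J_{n+1}-B_{n+1}j_{n+1}\|\le2\beta mB_n+m(B_{n+1}-B_n)\le4\beta_0mB_n\le\tau B_{n+1}.$$
This proves (3.13). It follows that $Z_1=0$ and
$$Z_{i+1}=\beta Z_i+(1-\beta)\big(UZ_i+(-1)^i\gamma B_ie_0\big).$$

*Step 4: the residual.* Fix $n$, and put $\nu:=\frac1n+\beta\le\frac54$ and $\zeta:=1-\nu/2$. The vector $\chi:=((-\zeta)^i)_{i\ge0}$ satisfies $\|\chi\|^2\le2/\nu$ and $U^*\chi=-\zeta\chi$. The numbers $h_i:=(-1)^{i-1}\langle Z_i,\chi\rangle$ therefore obey
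$$h_1=0,\qquad h_{i+1}=\xi h_i+(1-\beta)\gamma B_i,\qquad\xi:=(1-\beta)\zeta-\beta.$$
Here $\xi\ge1/32$ and $1-\xi\le5\nu/2$. In particular, every $h_i$ is nonnegative.

For integers $0\le i\le1/(5\nu)$, Bernoulli's inequality gives $\xi^i\ge1/2$. Such $i$ are at most $n/5$, so $B_{n-i}\ge\frac45nc_n$. There are at least $1/(5\nu)$ of them. Hence
$$h_{n+1}=(1-\beta)\gamma\sum_{i=0}^{n-1}\xi^iB_{n-i}\ge\frac{3\gamma nc_n}{50\nu}.$$
Looking only at third components, we have
$$r_n\ge\frac{\|Z_{n+1}-Z_n\|}{n+1},\qquad E_n\ge\Big\|\frac{Z_{n+1}}{n+1}-\frac{Z_n}n\Big\|.$$
Since $\langle Z_n,\chi\rangle\langle Z_{n+1},\chi\rangle\le0$, both quantities are at least
$$\frac{h_{n+1}}{(n+1)\|\chi\|}\ge\frac{3\gamma c_n}{100\sqrt{2\nu}}\ge\omega_n.\qquad∎$$

## 4 Threshold theorem for split feasibility problems

We first decide when $T$ is nonexpansive. Recall $\kappa_\sigma$ from (1.2).

**Lemma 4.1** *If $g\in\mathcal I$ and $\kappa(A)\le\kappa_\sigma$, then $T$ is nonexpansive. If $\kappa>\kappa_\sigma$, then $T$ is not nonexpansive for $A=\operatorname{diag}(1,\kappa)$ and $g=i_{\{0\}}$.*

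**Proof** Put $\Phi(v):=\sigma\|v\|^2v/\|A^*v\|^2$ and $\Phi(0):=0$, so that $Tx=x-A^*\Phi(v(x))$. The mapping $\Phi$ is continuous. Away from $0$, its derivative is bounded and homogeneous of degree zero.

For orthonormal vectors $v,w\in H_2$, write
$$p:=\|A^*v\|^2,\qquad q:=\|A^*w\|^2,\qquad b:=\langle A^*v,A^*w\rangle.$$
For $\xi=sv+tw$, differentiation gives
$$\Phi'(v)\xi=\frac\sigma p\Big[\Big(s-\frac{2bt}p\Big)v+tw\Big].\tag{4.1}$$
Completing squares, we find
$$2\langle\Phi'(v)\xi,\xi\rangle-\|A^*\Phi'(v)\xi\|^2=\frac\sigma p\Big[(2-\sigma)\Big(s-\frac{bt}p\Big)^2+\frac{t^2}{p^2}\Theta\Big],\tag{4.2}$$
where $\Theta:=2p^2-\sigma pq-(2-\sigma)b^2$. If $\dim H_2=1$, only the case $t=0$ occurs.

The sign of $\Theta$ is unchanged when $A$ is scaled. We may thus assume that the matrix $\begin{pmatrix}p&b\\b&q\end{pmatrix}$ has eigenvalues $1$ and $k$, where $1\le k\le\kappa(A)^2$. Then $p\in[1,k]$, $q=1+k-p$ and $b^2=pq-k$. Hence
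$$\Theta=2p(2p-1)-k(2p-2+\sigma).$$
With $z:=2p-2+\sigma\ge\sigma$, the condition $\Theta\ge0$ becomes
$$k\le\phi(p):=\frac{2p(2p-1)}{2p-2+\sigma}=z+3-2\sigma+\frac{(2-\sigma)(1-\sigma)}z.$$
The minimum over $z\ge\sigma$ is attained at $z=\sqrt{(2-\sigma)(1-\sigma)}$ if $\sigma\le2/3$, and at $z=\sigma$ otherwise. In both cases it equals $\kappa_\sigma^2$.

Suppose that $\kappa(A)\le\kappa_\sigma$. Then (4.2) is always nonnegative. Integrating along a segment and using Jensen's inequality, we obtain, for all $v,v'\in H_2$,
$$\|A^*(\Phi(v)-\Phi(v'))\|^2\le2\langle\Phi(v)-\Phi(v'),v-v'\rangle.$$
Take $g=i_Q$, $v=v(x)$ and $v'=v(x')$. The vectors $\Phi(v)$ and $\Phi(v')$ are normal to $Q$ at $P_QAx$ and $P_QAx'$. By monotonicity of the normal cone, the right-hand side is at most $2\langle\Phi(v)-\Phi(v'),A(x-x')\rangle$. This says that $\|Tx-Tx'\|\le\|x-x'\|$.

Now let $A=\operatorname{diag}(1,\kappa)$ with $\kappa>\kappa_\sigma$, and let $g=i_{\{0\}}$. Since $\phi(p)\ge2p-1\ge p$, the minimizer of $\phi$ lies in $[1,\kappa^2]$. It therefore equals $\|A^*v\|^2$ for some unit vector $v$, and for this vector $\Theta<0$. Choose $t=1$ and $s=b/p$, so that (4.2) is negative. With $x=A^{-1}v$ and $d=A^{-1}\xi$, we get $\|T'(x)d\|>\|d\|$. ∎

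Fix $\sigma$. For a class $\mathcal C$ of functions, define
$$\mathcal W_N(\mathcal C,\kappa,\beta):=\sup\ \min_{1\le n\le N}\frac{r_n}R.$$
The supremum is over all instances of Algorithm 3.3, in all real Hilbert spaces, with $g\in\mathcal C$, $\kappa(A)\le\kappa$ and $R>0$. The symbol $\asymp$ denotes upper and lower bounds with positive constants depending only on $\sigma$ and $\kappa$.

**Theorem 4.2** *Let $\sigma\in(0,2)$ and $1\le\kappa<\infty$.*

*(i) Uniformly in $N\ge1$ and $\beta\in[0,1/2]$,*
$$\mathcal W_N(\mathcal I,\kappa,\beta)\asymp\begin{cases}N^{-1/2},&\kappa\le\kappa_\sigma,\\ \big(\log(N+1)+\beta N\big)^{-1/2},&\kappa>\kappa_\sigma.\end{cases}$$

*(ii) Let $\kappa>\kappa_\sigma$ and $\beta=0$, and let $\omega_n>0$ be nonincreasing. There is an instance with $g\in\mathcal I$, $\kappa(A)\le\kappa$ and $r_n\ge\omega_n$ for all $n$ if and only if $\sum\omega_n^2/n<\infty$.*

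**Proof** The upper bound for $\kappa\le\kappa_\sigma$ follows from Lemma 4.1 and Proposition 3.4. The other upper bound, and necessity in (ii), follow from Theorem 3.5.

For $\kappa>\kappa_\sigma$, Lemma 4.1 allows us to apply Theorem 3.6, which gives sufficiency in (ii). Taking $\omega_n=1$ for $n\le N$ and $\omega_n=0$ for $n>N$ gives the lower bound in (i) for $\beta\le\beta_0$.

In the remaining cases, either $\kappa\le\kappa_\sigma$ or $\beta>\beta_0$. It then suffices to prove a lower bound of order $N^{-1/2}$ with $\kappa(A)=1$. On $\mathbb R\oplus\ell^2$, take
$$A(k,w)=k,\qquad g=i_{\{0\}},\qquad S(k,w)=(w_0,U^*w).$$
Then $\Omega=\{0\}$ and $T(k,w)=((1-\sigma)k,w)$. Let $\mathbf 1_N$ consist of $N$ ones followed by zeros, and put $u=(0,\mathbf 1_N)$ and $x_1=(1,\mathbf 1_N)$.

By induction, for $n\le N$, the second component of $y_n$ begins with $N-n+1$ ones. Also, the first components of $x_n$ and $y_n$ have moduli at most $1$ and $|1-\sigma|$, respectively. Hence $r_n\ge1-|1-\sigma|>0$, while $R=\sqrt{N+1}$. ∎

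In particular, for $\beta=0$, the worst-case number of iterations needed to reach $r_n\le\epsilon R$ is $\Theta(\epsilon^{-2})$ if $\kappa\le\kappa_\sigma$, and $\exp(\Theta(\epsilon^{-2}))$ if $\kappa_\sigma<\kappa<\infty$, as $\epsilon\to0$.

## 5 Threshold theorem for proximal split feasibility problems

The proof of Lemma 4.1 uses the fact that positive multiples of a normal vector are again normal. General subgradients lack this property, and the threshold drops to $1$.

**Lemma 5.1** *If $\kappa(A)=1$, then $T$ is nonexpansive for every $g$. If $A=\operatorname{diag}(1,\kappa)$ with $\kappa>1$, then $T$ is not nonexpansive for some positive definite quadratic form $g$.*

**Proof** If $\kappa(A)=1$, then $\mu\equiv\sigma/\|A\|^2$, which gives the first assertion.

For the second, choose orthonormal vectors $v,w$ with $b\ne0$, in the notation of Lemma 4.1. Put $\xi:=w+(p/b)v$. By (4.1),
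$$\langle w,\xi\rangle=1,\qquad\langle\Phi'(v)w,\xi\rangle=-\sigma/p.$$
Let $e$ be a unit vector orthogonal to $\xi$, and put $J:=\eta(ww^{\mathsf T}+ee^{\mathsf T})$. For small $\eta>0$, both $J$ and $I-J$ are positive definite, and $J\xi=\eta w$. The quadratic form
$$g(y):=\frac1{2\lambda}\langle J(I-J)^{-1}y,y\rangle$$
satisfies $I-\operatorname{prox}_{\lambda g}=J$. With $x=(JA)^{-1}v$ and $d=A^{-1}\xi$, we get
$$\langle T'(x)d,d\rangle=\|d\|^2-\langle\Phi'(v)J\xi,\xi\rangle=\|d\|^2+\eta\sigma/p>\|d\|^2.\qquad∎$$

**Theorem 5.2** *Both parts of Theorem 4.2 hold with $\mathcal I$ replaced by $\mathcal G$ and $\kappa_\sigma$ replaced by $1$.*

**Proof** Repeat the proof of Theorem 4.2, using Lemma 5.1 in place of Lemma 4.1. ∎

## 6 Examples

The first example compares the two stepsize rules on one fixed problem.

**Example 6.1** Let $\sigma=1$ and $\beta=0$, so that $\kappa_\sigma=\sqrt2$. Apply Theorem 3.6 with $A_0=\operatorname{diag}(1,3/2)$, $g=i_{\{0\}}$ and $\omega_n=1/\log(n+1)$. By Theorem 3.2, the self-adaptive iterates converge strongly to $0$. Nevertheless,
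$$\|y_n-Sy_n\|\ge\frac1{\log(n+1)},\qquad\|x_{n+1}-x_n\|\ge\frac1{\log(n+1)}\qquad\text{for all }n.$$
The stopping test $\|x_{n+1}-x_n\|<\epsilon$ is therefore not met before $e^{1/\epsilon}-1$ iterations. On the same data, the constant stepsize $1/\|A\|^2$ meets it within $O(1/\epsilon)$ iterations, by Proposition 3.4.

The second example shows that the dependence on $\kappa$ in Theorem 3.5 cannot be removed, even in the plane and with linear $S$.

**Example 6.2** Let $H_1=H_2=\mathbb R^2$, $\beta=0$ and $\eta>0$. Define
$$S(s,t)=(s,-t),\qquad A_\eta(s,t)=(\eta(s-t),-t),\qquad Q=(-\infty,0]\times(-\infty,1].$$
Take $g=i_Q$, $u=(3,0)$ and $x_1=(10/\sigma-2,\,2/\sigma-2)$. Then $\Omega=\{(s,0):s\le0\}$, $x^*=0$ and $R\le11/\sigma$.

On the open set $O_1=\{s>t>-1\}$, we have $T(s,t)=(s,t)-\frac\sigma2(s-t)(1,-1)$. On $O_2=\{t<-1\}$, the mapping $T$ tends locally uniformly to $(s,t)\mapsto(s,\,t-\sigma(t+1))$ as $\eta\to0$. Substitution shows that the limiting iteration has the orbit
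$$nx_n=\begin{cases}(n+10/\sigma-3,\ n+2/\sigma-3),&n\text{ odd},\\ (n+10/\sigma-5,\ -n-2/\sigma),&n\text{ even}.\end{cases}$$
Its odd terms $x_n$ lie in $O_1$ and its even terms lie in $O_2$. The residual $r_n$ is twice the modulus of the second coordinate of $x_{n+1}$, so $r_n>2/3$ along this orbit.

By continuity, for each $N$ there is $\eta>0$ such that the true iteration has $r_n\ge1/2$ for all $n\le N$. Hence
$$\sup_{\kappa<\infty}\mathcal W_N(\mathcal I,\kappa,0)\ge\sigma/22\qquad\text{for every }N.$$

**Remark 6.3** Theorem 3.2 allows arbitrary $f$, $g$ and contractions $\psi$, whereas the rates concern Algorithm 3.3 only. The logarithmic lower bound uses an infinite-dimensional space and a nonlinear mapping $S$. The matching upper bound is proved for $g\in\mathcal G$, and we do not know whether it holds for every convex $g$.
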